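\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\wh}{\widehat}
\newcommand{\dist}{\operatorname{dist}}

\title{\bfseries Compressive Sensing over Many Convex Sets:\\ Lattice Hardness and a Sharp Computational Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A signal in a union of $L$ convex sets of dimension $K$ is determined by about $K$ accurate Gaussian measurements, while the standard efficient decoders use on the order of $K+\ln L$. We show that most of this gap is unavoidable, assuming the subexponential hardness of learning with errors, which follows from the worst-case quantum hardness of lattice problems. First we prove a lower bound for every union that contains many short integer vectors. For $K$-sparse signals in $\RR^N$, it shows that polynomial-time decoders need $(2-o(1))K\ln(N/K)/\ln(K\ln N)$ measurements, even when the noise is smaller than every inverse polynomial. Then we locate the computational threshold exactly for sparse signals of wide dynamic range. If $K=N^{o(1)}$ is at least polylogarithmic and the magnitudes are $N^U$, where $U$ has density $f$, the threshold is
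\[
M/K=\max_u\,\{f(u)+\Pr(U>u)\},
\]
whereas exhaustive search succeeds at every ratio above $1$. A greedy algorithm attains this threshold.
\end{abstract}

\section{Introduction}

In \emph{compressive sensing} (CS) over several convex sets, a signal $x\in\RR^N$ is to be reconstructed from
\begin{equation}\label{eq:model}
y=Ax+\tau g,\qquad x\in\bigcup_{i=1}^L\calC_i ,
\end{equation}
where $A\in\RR^{M\times N}$ and $g\in\RR^M$ have independent standard normal entries and $\tau$ is a very small noise level. Zhang, Abdi and Fekri \cite{ZAF} studied this model with $\tau=0$. They asked how many measurements the prior requires, and whether one can avoid solving a separate problem for each set. Their uniqueness theorem is a union bound, and it needs $M$ of the order of a squared Gaussian width plus $\ln L$. Their algorithm comes with local guarantees only.

The two questions are linked. A decoder that tries all $L$ sets does not need the term $\ln L$, because an accurate real number carries many bits. We show that a decoder running in time polynomial in $N$ can use only the leading bits of each measurement. Consequently it must pay for the term $\ln L$, up to a logarithmic factor. For sparse signals of wide dynamic range we determine its cost exactly.

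\subsection{Relation with other problems}

\paragraph{Model-based compressive sensing}
For a union of $L$ subspaces of dimension $K$ with an efficient projection, $O(K+\ln L)$ Gaussian measurements give efficient stable recovery \cite{BCDH,Blu}. For ordinary sparsity, the Lasso and orthogonal matching pursuit (OMP) succeed with about $2K\ln N$ measurements at small noise \cite{Wai,FR}.

\paragraph{The hard phase}
Statistical physics predicts a range of $M$ in which recovery is possible but intractable. This range is conjectured to end where approximate message passing (AMP) begins to succeed \cite{KMSSZ}. Specially designed matrices avoid it \cite{KMSSZ,DJM}. For i.i.d.\ Gaussian matrices, the rigorous evidence concerns restricted methods: local search \cite{GZ}, first-order methods \cite{CMW} and low-degree polynomials \cite{BEH}. Such evidence can miss algorithms. For example, lattice basis reduction recovers an integer signal from one measurement when the noise is exponentially small in a large enough power of $N$ \cite{GKZ}.

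\paragraph{Reductions from lattice problems}
The closest work is by Gupte, Vafa and Vaikuntanathan \cite{GVV24}. They derive hardness of sparse regression from lattice problems in two cases: ill-conditioned designs, and essentially isotropic Gaussian designs in the regime where many solutions exist. Vafa and Vaikuntanathan \cite{VV} treat the search for a sign vector near the kernel of a Gaussian matrix. We consider the usual CS setting, where the matrix is i.i.d.\ Gaussian and the measurements determine the signal.

Our reduction uses two known cryptographic tools. One is the replacement of a random matrix by an indistinguishable \emph{lossy} matrix \cite{PW,GKPV}, which Micciancio and Peikert \cite{MP} combined with a count of possible outputs for modular equations. The other is the lifting of uniform variables on the torus to Gaussian variables \cite{MR,GVV22}.

\paragraph{Greedy decoding}
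Unequal amplitudes are known to help successive decoding, both in superposition codes \cite{JB} and in support detection with a known ranking \cite{FRG}. Our algorithm uses this effect without knowing the ranking. We treat the columns outside the support by the independence argument of Tropp and Gilbert \cite{TG}.

\subsection{Our contribution}

\paragraph{Lower bound}
Thm.~\ref{thm:lower} shows that an efficient decoder extracts at most about $\ln(r\sqrt{\ln N})$ nats from a Gaussian measurement of an integer vector of norm $r$. This holds for every signal distribution, and the decoder may preprocess the sets $\calC_i$ without limit. The bound extends to continuous amplitudes, and to exact measurements by a matrix stored in finite precision.

\paragraph{Sharp threshold}
Thm.~\ref{thm:sharp} gives matching upper and lower bounds, including the leading constant, for sparse signals of wide dynamic range. It also gives the exponent of the smallest error that can be achieved efficiently below the threshold. To our knowledge, this is the first exact location of a hard phase in CS, against all polynomial-time algorithms, from a worst-case assumption.

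The lower bounds are conditional, as any such bound must be at present. When the amplitudes have comparable sizes, a factor of order $\ln K$ remains between our bound and the known algorithms. We obtain no hard phase for real amplitudes when $K$ is proportional to $N$.

\section{System Model}

We consider Eq.~\eqref{eq:model} with $x$ independent of $(A,g)$. We let $N\to\infty$, and parameters may depend on $N$ unless they are called fixed. The norm $\|\cdot\|$ is Euclidean, $a_j$ is the $j$th column of $A$, and $[i]=\{1,\dots,i\}$. ``With high probability'' means with probability $1-o(1)$.

An \emph{efficient decoder} is a sequence of randomized circuits of size $N^{O(1)}$. It reads as many binary digits of $A$ and $y$ as its size allows, and it may depend arbitrarily on the sets $\calC_i$ and on the law of $x$. As usual, we describe algorithms and reductions in real arithmetic; they are carried out with polynomially many digits.

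Our lower bounds use the standard subexponential form of the \emph{learning with errors} (LWE) assumption.

\begin{assumption}\label{as:lwe}
There is a fixed $\kappa\in(0,1/2)$ such that the following holds for all large $n$. Let $q$ be the least prime exceeding $2^{n^\kappa}$, let $\alpha=\sqrt n/q$, and let $M\le 2^{n^\kappa}$. Draw $B\in\ZZ_q^{M\times n}$, $p\in\ZZ_q^n$ and $\vartheta\in(\RR/\ZZ)^M$ uniformly, and $e\sim\calN(0,\alpha^2I)$, all independently. No circuit of size $2^{n^\kappa}$ distinguishes
\[
(B,\ Bp/q+e \bmod 1)\quad\text{from}\quad(B,\ \vartheta)
\]
with advantage greater than $2^{-n^\kappa}$.
\end{assumption}

By Regev's reduction \cite{Reg}, such a distinguisher yields quantum circuits of size $2^{O(n^\kappa)}$ that approximate the length of the shortest vector in \emph{every} $n$-dimensional lattice within a factor $2^{O(n^\kappa)}$. Any positive value of $\kappa$ suffices for us.

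\begin{definition}\label{def:spread}
Fix $\beta>0$ and a continuous, strictly positive probability density $f$ on $[0,\beta]$. An \emph{$f$-spread $K$-sparse signal} has a uniformly random support of size $K$. Its nonzero entries are $\pm N^{U_j}$, with independent uniform signs and independent exponents $U_j$ of density $f$. We write
\[
\bar F(u)=\int_u^\beta f(v)\,dv,\qquad \psi(u)=f(u)+\bar F(u).
\]
\end{definition}

These signals lie in the union of the $L=\binom NK$ coordinate subspaces. The exponent $\beta$ of their dynamic range can be arbitrarily small.

\section{Statistical Property}

We first record the standard fact that few measurements suffice when computation is free.

\begin{lemma}\label{lem:stat}
Let each $\calC_i$ have an affine hull $F_i$ of dimension $K<M$. Suppose $x\in\calC_1$ and $\dist(x,F_i)\ge\rho$ for $i\ne1$. Then $\dist(y,AF_i)$ is uniquely minimized at $i=1$, except with probability at most
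\[
e^{-(M-K)/2}+L\,(4\tau/\rho)^{M-K}.
\]
\end{lemma}

\begin{proof}
Put $m=M-K$. By rotation invariance, $\dist(y,AF_i)$ has the law of $(\dist(x,F_i)^2+\tau^2)^{1/2}\chi_m$. Compare each distance with $2\tau\sqrt m$, using $\Pr(\chi_m>2\sqrt m)\le e^{-m/2}$ and $\Pr(\chi_m\le t\sqrt m)\le(t\sqrt e)^m$.
\end{proof}

For the signals of Definition~\ref{def:spread} we may take $\rho=1$. Hence, if $K\to\infty$ and $\tau\le N^{-2/\epsilon}$, exhaustive search finds the support from $M=\lceil(1+\epsilon)K\rceil$ measurements with high probability. Least squares then has error $O(\tau)$. The same holds for standard normal amplitudes, for which we may take $\rho=K^{-2}$, once $\tau\le N^{-2-2/\epsilon}$.

\begin{remark}\label{rem:round}
Let $\bar A$ be $A$ rounded to the nearest multiples of $\tau$. Each entry of $\bar A$ has atoms of mass at most $\tau$. So a column lies in a given affine subspace of dimension at most $K$ with probability at most $\tau^{M-K}$. Consider a union of $L$ coordinate subspaces of dimension $K$, and a signal $x$ in it with $K$ nonzero entries. It follows that $x$ is the only point of the union with measurements $\bar Ax$, except with probability at most $(L+K)\tau^{M-K}$.
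\end{remark}

\section{Computational Threshold}

\subsection{A lower bound for general unions}

\begin{theorem}\label{thm:lower}
Suppose Assumption~\ref{as:lwe} holds and fix $\epsilon\in(0,1)$. Let $x=x^0+Dz$, where $z$ is a random vector in $\ZZ^N$. The vector $x^0$ and the diagonal matrix $D$ are deterministic, with entries bounded by $N^{O(1)}$. Suppose that, for some $\rho\ge N^{-O(1)}$ and $1\le r\le N^{O(1)}$,
\[
\min_j|D_{jj}|\ge\rho,\qquad \|Dz\|\le r\rho\ \text{ a.s.},\qquad \max_w\Pr(z=w)\le e^{-H},
\]
and that $\exp(-H^{\kappa/4})\le\tau\le1/N$.
\begin{itemize}
\item[(a)] If $y=Ax+\tau g$ and
\[
M\le(1-\epsilon)\,\frac{H}{\ln\big(r\sqrt{\ln N}\big)},
\]
then every efficient decoder satisfies $\Pr(\|\wh x-x\|\le\rho/3)=o(1)$.
\item[(b)] Let $x^0=0$, $D=I$, $\rho=1$, and let $\tau$ be a power of two. The same conclusion holds for a decoder given $\bar A$ and the exact measurements $y=\bar Ax$, provided that $M\le(1-\epsilon)H/\ln(r^2\sqrt{\ln N})$.
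\end{itemize}
The convergence is uniform once $\epsilon$, the size of the decoder and the implied exponents are fixed.
\end{theorem}

The noise level does not appear in the bound on $M$. Thus precision that helps exhaustive search does not help an efficient decoder. Some lower limit on $\tau$ is necessary, in view of \cite{GKZ}. Larger noise or quantization of $y$ can only make recovery harder.

The proof, in Appendix~\ref{app:lower}, builds a matrix that looks Gaussian but sends almost all signals very close to a hidden lattice. That lattice has too few short vectors to label them. The freedom to choose $D$ and $x^0$ lets us treat real amplitudes and isolate a single range of scales.

\begin{corollary}\label{cor:union}
Suppose Assumption~\ref{as:lwe} holds and fix $\epsilon\in(0,1)$. Let $x$ be uniform on distinct points $z_i\in\calC_i\cap\ZZ^N$, $i\le L$, of norm at most $r\le N^{O(1)}$. Let $\exp(-(\ln L)^{\kappa/4})\le\tau\le1/N$. If $M\le(1-\epsilon)\ln L/\ln(r\sqrt{\ln N})$, then every efficient decoder has error greater than $1/3$ with high probability.
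\end{corollary}

\begin{proof}
Apply Thm.~\ref{thm:lower}(a) with $x^0=0$, $D=I$ and $H=\ln L$.
\end{proof}

\begin{example}
Take \emph{any} family of $L$ supports of size $K$, with $\tau$ as in Corollary~\ref{cor:union}. The indicator vectors have norm $\sqrt K$, so efficient recovery requires
\[
M\ge(2-o(1))\,\frac{\ln L}{\ln(K\ln N)}.
\]
The bound $O(K+\ln L)$ of model-based CS is therefore optimal among efficient decoders up to a factor $O(\ln(K\ln N))$, for each such model. By part (b), half of the displayed bound holds for exact measurements in finite precision. In contrast, Remark~\ref{rem:round} gives a unique feasible point as soon as $M\ge K+2\ln(L+K)/\ln(1/\tau)$.
\end{example}

The next result covers the usual sparse priors, including $\pm1$ and Gaussian amplitudes.

\begin{corollary}\label{cor:sparse}
Suppose Assumption~\ref{as:lwe} holds. Fix $\epsilon\in(0,1)$ and a law $\mu$ on $\RR\setminus\{0\}$ with finite mean absolute value. Let $x$ have a uniform support of size $K=o(N)$ and independent nonzero entries of law $\mu$. If $\exp(-K^{\kappa/4})\le\tau\le1/N$ and
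\[
M\le(2-\epsilon)\,\frac{K\ln(N/K)}{\ln(K\ln N)},
\]
then every efficient decoder has error at least a constant $c(\mu,\epsilon)>0$ with high probability.
\end{corollary}

\begin{proof}
Fix $0<\rho<\rho'$ such that $\{\rho\le|t|\le\rho'\}$ has $\mu$-measure at least $1-\epsilon/4$. Let $S_1$ be the set of positions whose entries fall in this range. These entries can be generated as follows. Draw $D_{jj}$ independently for \emph{all} $j\le N$ from $\mu$ conditioned on the range, and set $x_j=D_{jj}$ for $j\in S_1$. Then $x=x^0+Dz$, where $z$ is the indicator of $S_1$ and $x^0$ holds the remaining entries.

Condition on $D$, $x^0$ and $K_1=|S_1|$. The vector $z$ is then uniform on at least $\binom{N-K}{K_1}$ values. With high probability $K_1\ge(1-\epsilon/3)K$ and $\|x^0\|\le N^2$. Apply Thm.~\ref{thm:lower}(a) with $r=\sqrt K\rho'/\rho$ and $H=(1-\epsilon/3-o(1))K\ln(N/K)\ge K$.
\end{proof}

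For $K=N^\theta$, this excludes efficient recovery below $2K(1-\theta)/\theta$ measurements. For $K=N^{o(1)}$, it excludes every constant multiple of $K$. For polylogarithmic $K$, it is within a factor $O(\ln\ln N)$ of the Lasso.

\subsection{Greedy pursuit with restarts}

For $T\subseteq[N]$, let $\wh x^{\,T}$ minimize $\|y-Aw\|$ over vectors $w$ supported on $T$, and put $r_T=y-A\wh x^{\,T}$. Alg.~\ref{alg} runs OMP until it can identify the largest remaining entry. It keeps that one index and discards the others that it has just selected. The restarts keep the number of possible intermediate sets small, which makes a sharp analysis possible.

\begin{algorithm}[H]
\caption{Greedy Pursuit with Restarts}\label{alg}
\begin{itemize}
\item \textbf{Initialization}: Given a number of stages $K'\le K$, set $I=\emptyset$.
\item \textbf{Repeat $K'$ times}:
\begin{enumerate}
\item Set $T=I$.
\item While $\|r_T\|>K^{-6}\|r_I\|$ and $|T|<K$, add to $T$ an index $j\notin T$ that maximizes $|\langle a_j,r_T\rangle|$.
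\item Add to $I$ an index $j\in T\setminus I$ that maximizes $|\wh x^{\,T}_j|$, if there is one.
\end{enumerate}
\item \textbf{Output}: $\wh x=\wh x^{\,I}$.
\end{itemize}
\end{algorithm}

\subsection{The sharp threshold}

\begin{theorem}\label{thm:sharp}
Let $x$ be an $f$-spread $K$-sparse signal, where
\[
K=N^{o(1)},\qquad \exp(-K^{\kappa/4})\le\tau\le1/N .
\]
Fix $\epsilon>0$ and $u_0\in[0,\beta)$, and define
\[
\delta^*=\max_{u_0\le u\le\beta}\psi(u).
\]
\begin{itemize}
\item[(a)] If $M\ge(\delta^*+\epsilon)K$, then Alg.~\ref{alg}, run on $\lceil(\delta^*+\epsilon)K\rceil$ measurements with a suitable $K'$, gives $\|\wh x-x\|=o(N^{u_0})$ with high probability. For $u_0=0$ one takes $K'=K$; the support is then found exactly and the error is $O(\tau)$.
\item[(b)] If $M\le(\delta^*-\epsilon)K$ and Assumption~\ref{as:lwe} holds, then every efficient decoder has $\|\wh x-x\|>N^{u_0}/3$ with high probability.
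\end{itemize}
\end{theorem}

For $u_0=0$ we have $\delta^*\ge\psi(0)=1+f(0)>1$. Take, for instance, $K=\lceil e^{\sqrt{\ln N}}\rceil$ and $\tau=N^{-\ln N}$. By Lemma~\ref{lem:stat} and Thm.~\ref{thm:sharp}, recovery is possible but intractable at each fixed ratio $M/K\in(1,\delta^*)$. It is tractable at each larger ratio.

\begin{example}
Let $f$ be uniform, so that the magnitudes are log-uniform on $[1,N^\beta]$. Then $\psi(u)=1+(1-u)/\beta$, and the threshold for efficient recovery is
\[
M=(1+1/\beta)K.
\]
If $M/K\to\delta\in(1/\beta,1+1/\beta)$, the best exponent of $N$ in the error of an efficient decoder is $1+\beta-\beta\delta$. For $\beta=1/10$, exhaustive search succeeds with $1.01K$ measurements, while the efficient threshold is $11K$. Below $10K$, no efficient decoder improves on the error exponent of $\wh x=0$.
\end{example}

\begin{remark}
The value $\delta^*$ agrees with the AMP prediction of \cite{KMSSZ}. The following calculation is heuristic and is not used in the proofs. State evolution passes an effective noise level $s$ when $Ms^2$ exceeds the total denoising error at that level. Let $s=N^u$. An entry larger than $s\sqrt{2\ln N}$ is detected and contributes $s^2$, for a total of $K\bar F(u)s^2$. A smaller entry contributes its own square, for a total of $Kf(u)s^2$. The condition is thus $M>K\psi(u)$.
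\end{remark}

\section{Conclusion}

For Gaussian measurements of a union of convex sets, the term $\ln L$ is a computational cost that high precision does not remove. Under the LWE assumption, we proved this up to a logarithmic factor for all unions that contain many short integer vectors. For sparse signals of wide dynamic range, we found the exact threshold and the best efficient error exponent. It remains open whether the threshold $2K\ln(N/K)$ for equal amplitudes, or the hard phase at proportional sparsity, follows from a worst-case assumption.

\begin{thebibliography}{99}\small

\bibitem{BEH} A. Bandeira, A. El Alaoui, S. Hopkins, T. Schramm, A. Wein and I. Zadik. The Franz--Parisi criterion and computational trade-offs in high dimensional statistics. \emph{NeurIPS}, 2022.

\bibitem{BCDH} R. Baraniuk, V. Cevher, M. Duarte and C. Hegde. Model-based compressive sensing. \emph{IEEE Trans. Inf. Theory} 56, 2010.

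\bibitem{Blu} T. Blumensath. Sampling and reconstructing signals from a union of linear subspaces. \emph{IEEE Trans. Inf. Theory} 57, 2011.

\bibitem{CMW} M. Celentano, A. Montanari and Y. Wu. The estimation error of general first order methods. \emph{COLT}, 2020.

\bibitem{DS} K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, vol.~I, 2001.

\bibitem{DJM} D. Donoho, A. Javanmard and A. Montanari. Information-theoretically optimal compressed sensing via spatial coupling and approximate message passing. \emph{IEEE Trans. Inf. Theory} 59, 2013.

\bibitem{FR} A. Fletcher and S. Rangan. Orthogonal matching pursuit: a Brownian motion analysis. \emph{IEEE Trans. Signal Process.} 60, 2012.

\bibitem{FRG} A. Fletcher, S. Rangan and V. Goyal. Ranked sparse signal support detection. \emph{IEEE Trans. Signal Process.} 60, 2012.

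\bibitem{GKZ} D. Gamarnik, E. K{\i}z{\i}lda\u{g} and I. Zadik. Inference in high-dimensional linear regression via lattice basis reduction and integer relation detection. arXiv:1910.10890, 2019.

\bibitem{GZ} D. Gamarnik and I. Zadik. Sparse high-dimensional linear regression. Estimating squared error and a phase transition. \emph{Ann. Statist.} 50, 2022.

\bibitem{GKPV} S. Goldwasser, Y. Kalai, C. Peikert and V. Vaikuntanathan. Robustness of the learning with errors assumption. \emph{ICS}, 2010.

\bibitem{GVV22} A. Gupte, N. Vafa and V. Vaikuntanathan. Continuous LWE is as hard as LWE \& applications to learning Gaussian mixtures. \emph{FOCS}, 2022.

\bibitem{GVV24} A. Gupte, N. Vafa and V. Vaikuntanathan. Sparse linear regression and lattice problems. \emph{TCC}, 2024.

\bibitem{JB} A. Joseph and A. Barron. Fast sparse superposition codes have near exponential error probability for $R<C$. \emph{IEEE Trans. Inf. Theory} 60, 2014.

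\bibitem{KMSSZ} F. Krzakala, M. M\'ezard, F. Sausset, Y. Sun and L. Zdeborov\'a. Statistical-physics-based reconstruction in compressed sensing. \emph{Phys. Rev. X} 2, 2012.

\bibitem{MP} D. Micciancio and C. Peikert. Hardness of SIS and LWE with small parameters. \emph{CRYPTO}, 2013.

\bibitem{MR} D. Micciancio and O. Regev. Worst-case to average-case reductions based on Gaussian measures. \emph{SIAM J. Comput.} 37, 2007.

\bibitem{PW} C. Peikert and B. Waters. Lossy trapdoor functions and their applications. \emph{STOC}, 2008.

\bibitem{Reg} O. Regev. On lattices, learning with errors, random linear codes, and cryptography. \emph{J. ACM} 56, 2009.

\bibitem{TG} J. Tropp and A. Gilbert. Signal recovery from random measurements via orthogonal matching pursuit. \emph{IEEE Trans. Inf. Theory} 53, 2007.

\bibitem{VV} N. Vafa and V. Vaikuntanathan. Symmetric perceptrons, number partitioning and lattices. \emph{STOC}, 2025.

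\bibitem{Wai} M. Wainwright. Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). \emph{IEEE Trans. Inf. Theory} 55, 2009.

\bibitem{ZAF} H. Zhang, A. Abdi and F. Fekri. Compressive sensing with a multiple convex sets domain. arXiv:1901.07512, 2019.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}
Put $\sigma=\sqrt{\ln N}$ and $h=\rho/\sigma$. A decoder can ignore measurements, so we may take $M$ to be the largest integer allowed. The condition on $\tau$ gives $H\ge(\ln N)^8$, and hence $M\to\infty$. Since $\|z\|\le r$, we have $H\le N\ln(3r)$, and hence $M\le N$ for large $N$.

We use Assumption~\ref{as:lwe} in dimension $n=\lceil H^{1/3}\rceil$. Then
\begin{equation}\label{eq:par}
n\ln q=O(\sqrt H),\qquad n^\kappa\ge(\ln(1/\tau))^{4/3}.
\end{equation}
In particular, $2^{n^\kappa}$ and $1/\alpha$ eventually exceed every fixed power of $N/\tau$.

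If $\|\wh x-x\|\le\rho/3$, then rounding $D^{-1}(\wh x-x^0)$ returns $z$. It therefore suffices to consider a polynomial-size circuit with output $\wh z$, and to show that $\Pr(\wh z=z)=o(1)$. Steps I--III prove (a), and Step IV proves (b).

\medskip
\textbf{Step I}. We turn a matrix $\Theta\in(\RR/\ZZ)^{M\times N}$ into a measurement matrix. Put $s_j=|D_{jj}|/h\ge\sigma$. Independently for each $(i,j)$, draw $W_{ij}$ from the coset $\Theta_{ij}+\ZZ$, with probabilities proportional to $\exp(-w^2/2s_j^2)$. Set
\[
A=hWD^{-1},\qquad\text{so that}\qquad Ax=Ax^0+hWz .
\]
This construction does not use $z$. If $\Theta$ is uniform, Lemma~\ref{lem:lift} shows that $A$ is within total variation distance $3MNe^{-2\pi^2\sigma^2}=o(1)$ of a standard Gaussian matrix.

Now run the decoder on $(A,Ax+\tau g)$, and define the event
\[
\mathcal E=\big\{\wh z=z,\ \ \|Wz\|\le2r\sigma\sqrt M\big\}.
\]
For Gaussian $A$, the vector $Wz=ADz/h$ has, given $z$, independent centered normal entries of standard deviation at most $r\sigma$. The norm condition then fails with probability at most $e^{-M/2}$. Thus the decoder's success probability is at most $\Pr_{\rm unif}(\mathcal E)+o(1)$, where the subscript indicates the law of $\Theta$.

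\medskip
\textbf{Step II}. We replace the uniform matrix by the lossy matrix
\[
\Theta=BP/q+E\bmod1 .
\]
Here $B\in\ZZ_q^{M\times n}$ and $P\in\ZZ_q^{n\times N}$ are uniform, and $E$ has independent $\calN(0,\alpha^2)$ entries.

Fix a value of $z$. A polynomial-size circuit with $z$, $x^0$ and $D$ built in can perform Step I on input $\Theta$ and test $\mathcal E$. Change the columns of $\Theta$ from uniform to lossy one at a time. Each change is an instance of Assumption~\ref{as:lwe}, because all other columns can be sampled given $B$. Summing over the columns and averaging over $z$ gives
\[
\big|\Pr\nolimits_{\rm unif}(\mathcal E)-\Pr\nolimits_{\rm lossy}(\mathcal E)\big|\le N2^{-n^\kappa}+o(1)=o(1).
\]

\medskip
\textbf{Step III}. We bound $\Pr_{\rm lossy}(\mathcal E)$, with no restriction on the decoder's running time. Since $z$ is an integer vector,
\[
v:=(W-E)z\ \in\ \Lambda:=B\ZZ^n/q+\ZZ^M .
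\]
The lattice $\Lambda$ is a union of at most $q^n$ translates of $\ZZ^M$. The measurements are
\[
y=Ax^0+hv+hEz+\tau g .
\]
Let $y'=Ax^0+hv+\tau g$. Conditionally on everything except $g$, the laws of $y$ and $y'$ are within total variation distance $h\|Ez\|/\tau$. We have $\mathbb E\|Ez\|\le\alpha r\sqrt M$. So, by Eq.~\eqref{eq:par}, giving $y'$ to the decoder changes the probability of $\mathcal E$ by $o(1)$. Also $\|Ez\|\le\sqrt M$ with high probability, and then $\mathcal E$ implies that
\[
v\in\mathcal V:=\big\{w\in\Lambda:\ \|w\|\le3r\sigma\sqrt M\big\}.
\]
Lemma~\ref{lem:count} gives $|\mathcal V|\le q^n(15r\sigma)^M$.

Condition on $A$, $B$, $g$ and the decoder's random bits. These are jointly independent of $z$, and they determine $\mathcal V$. The output on $(A,y')$ is now a function of $v$. As $v$ ranges over $\mathcal V$, the outputs form a list of at most $|\mathcal V|$ vectors, and this list does not depend on $z$. Therefore
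\[
\Pr\nolimits_{\rm lossy}(\mathcal E)\le q^n(15r\sigma)^Me^{-H}+o(1)\le e^{-(\epsilon-o(1))H}+o(1),
\]
where we used Eq.~\eqref{eq:par} and $r\sigma\to\infty$. This proves (a).

\medskip
\textbf{Step IV}. For (b), run the decoder on $(\bar A,\bar Az)$, and add to $\mathcal E$ the condition
\[
\|(\bar A-A)z\|\le\tau r\sqrt M .
\]
For Gaussian $A$, the rounding errors are independent, symmetric and bounded by $\tau/2$. Each coordinate of $(\bar A-A)z$ thus has second moment at most $\tau^2r^2/4$ and fourth moment $O(\tau^4r^4)$. By Chebyshev's inequality, the new condition fails with probability $O(1/M)$. Steps I and II therefore still apply.

In the lossy case, $y=hv+hEz+(\bar A-A)z$, and $\|Ez\|\le\tau\sqrt M$ with high probability. On $\mathcal E$ we then have $v\in\mathcal V$, and $y$ is a point of $\tau\ZZ^M$ within distance $2\tau r\sqrt M$ of $hv$. By Lemma~\ref{lem:count}, $y$ lies in a set that is determined by $B$ and has at most $|\mathcal V|(15r)^M$ elements. The list argument of Step III gives
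\[
\Pr\nolimits_{\rm lossy}(\mathcal E)\le q^n(225r^2\sigma)^Me^{-H}+o(1)=o(1).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:lift}
Let $s\ge1$. Draw $\vartheta$ uniformly from $\RR/\ZZ$, and then draw $w\in\vartheta+\ZZ$ with probabilities proportional to $\exp(-w^2/2s^2)$. The law of $w$ is within total variation distance $3e^{-2\pi^2s^2}$ of $\calN(0,s^2)$.
\end{lemma}

\begin{proof}
If $\vartheta$ instead had the law of $\calN(0,s^2)$ modulo $1$, then $w$ would be exactly Gaussian. By Poisson summation, that law has density $1+2\sum_{l\ge1}e^{-2\pi^2s^2l^2}\cos(2\pi l\vartheta)$. This differs from $1$ by at most $3e^{-2\pi^2s^2}$.
\end{proof}

\begin{lemma}\label{lem:count}
For $a\ge1$, a ball of radius $3a\sqrt M$ contains at most $(15a)^M$ points of any translate of $\ZZ^M$.
\end{lemma}

\begin{proof}
The unit cubes centered at these points have disjoint interiors and lie in a ball of radius $3.5a\sqrt M$. That ball has volume at most $(3.5a\sqrt{2\pi e})^M\le(15a)^M$.
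\end{proof}

\section{Proof of Theorem~\ref{thm:sharp}(a)}

Constants in this section may depend on $f$, $u_0$ and $\epsilon$. We have $M=\lceil(\delta^*+\epsilon)K\rceil=\Theta(K)$, and the condition on $\tau$ gives $K\ge(\ln N)^8$. Relabel the coordinates so that the support is $[K]$ and $U_1>\dots>U_K$.

If $u_0=0$, set $K'=K$. Otherwise, fix $\eta\in(0,u_0/2)$ such that $\psi\le\delta^*+\epsilon/2$ on $[u_0-2\eta,\beta]$, and set $K'=\lceil K\bar F(u_0-\eta)\rceil$. In this case the law of large numbers gives $U_{K'}\ge u_0-2\eta$ and $U_{K'+1}\le u_0-\eta/2$ with high probability. We condition on a signal that satisfies these inequalities and the conclusions of Lemma~\ref{lem:amp} below. In both cases,
\begin{equation}\label{eq:psi}
\psi(U_{i+1})\le\delta^*+\epsilon/2\qquad(0\le i<K').
\end{equation}

Put $s=\lceil12M\ln K/\ln N\rceil=o(K)$. Call a pair $(i,T)$ \emph{admissible} if
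\[
0\le i<K',\qquad [i]\subseteq T\subseteq[K],\qquad |T|\le i+s .
\]
For such a pair, write
\[
\nu_T=\big(\|x_{[K]\setminus T}\|^2+\tau^2\big)^{1/2},\qquad m_T=M-|T| .
\]

\begin{proof}
Consider first the \emph{restricted run}, in which Alg.~\ref{alg} may select only indices in $[K]$. Assume the conclusions of Lemma~\ref{lem:step}, and that $\|a_j\|^2\le2M$ for all $j\le K$. These events hold with high probability. We show by induction that $I=[i]$ after $i$ stages.

\medskip
\textbf{Step I}. Suppose $I=[i]$. If $(i,T)$ is admissible and $\|r_T\|>K^{-6}\|r_I\|$, then Eq.~\eqref{eq:res} gives
\[
\nu_T\ge C^{-2}K^{-6}\nu_I\ge K^{-7}|x_{i+1}| .
\]
So Eq.~\eqref{eq:corr} applies. In particular $T\ne[K]$, and the selected column satisfies $|\langle a_j,r_T\rangle|\ge t\|r_T\|$. Adding this column decreases the squared residual by at least
\[
\frac{\langle a_j,r_T\rangle^2}{\|a_j\|^2}\ge\frac{\ln N}{M}\,\|r_T\|^2 .
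\]
Since $(1-\ln N/M)^s\le K^{-12}$, the inner loop ends within $s$ steps. It ends at an admissible pair with $\|r_T\|\le K^{-6}\|r_I\|$.

\medskip
\textbf{Step II}. For this final set $T$, Eq.~\eqref{eq:res} and the bound $\nu_I\le\sqrt{K+1}\,|x_{i+1}|$ give
\[
\|\wh x^{\,T}-x\|\le C\nu_T\le C^3K^{-6}\nu_I\le K^{-4}|x_{i+1}| .
\]
By Lemma~\ref{lem:amp}(i), every entry after $x_{i+1}$ has magnitude at most $(1-K^{-3})|x_{i+1}|$. Hence the index added to $I$ is $i+1$, which completes the induction.

The output has error at most $C\nu_{[K']}$. If $u_0=0$, this equals $C\tau$. Otherwise it is at most $C(\sqrt K N^{u_0-\eta/2}+\tau)=o(N^{u_0})$.

\medskip
\textbf{Step III}. The restricted run makes at most $K^2$ selections, and its residuals are independent of the columns $a_j$ with $j>K$. The probability that one of these columns satisfies $|\langle a_j,r_T\rangle|\ge t\|r_T\|$ at one of these selections is at most
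\[
2K^2Ne^{-t^2/2}=2K^2N^{-\gamma/2}=o(1).
\]
Outside this event, Step I shows that the actual run makes the same choices as the restricted run.
\end{proof}

\begin{lemma}\label{lem:amp}
With high probability over $x$, the following hold uniformly in $i$ and $\theta$.
\begin{itemize}
\item[(i)] $|x_{i+1}|\le(1-K^{-3})|x_i|$ for $1\le i<K$.
\item[(ii)] $i\le K\bar F(U_{i+1})+o(K)$ for $0\le i<K$.
\item[(iii)] For $\theta>0$, let $u_\theta$ be the point of $[0,\beta]$ nearest to $\log_N\theta$. Then
\[
\sum_{j:\,|x_j|\le\theta}x_j^2\le\theta^2\,\frac{K\,(f(u_\theta)+o(1))}{2\ln N}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
Since $f$ is bounded, some two exponents lie within $K^{-3}$ of each other with probability only $O(1/K)$. This gives (i). The Glivenko--Cantelli theorem gives (ii).

For (iii), it suffices to treat $\theta=N^u$ with $u\in[0,\beta]$. Before sorting, the $K$ variables $\theta^{-2}x_j^2\,1\{|x_j|\le\theta\}$ are independent and lie in $[0,1]$. By uniform continuity of $f$, their common mean is
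\[
\int_0^uN^{2(v-u)}f(v)\,dv\le\frac{f(u)+o(1)}{2\ln N}.
\]
By Hoeffding's inequality, their sum exceeds its mean by more than $K^{2/3}=o(K/\ln N)$ with probability at most $e^{-2K^{1/3}}$. Take a union bound over a geometric grid of $O(K\ln N)$ values of $\theta$ with ratio at most $1+1/K$. The left side of (iii) is monotone in $\theta$, so the bound extends to all $\theta$.
\end{proof}

\begin{lemma}\label{lem:step}
There are constants $C,\gamma>0$ with the following property. With high probability over $(A,g)$, every admissible pair satisfies
\begin{equation}\label{eq:res}
C^{-1}\sqrt K\,\nu_T\le\|r_T\|\le C\sqrt K\,\nu_T,\qquad\|\wh x^{\,T}-x\|\le C\nu_T .
\end{equation}
If in addition $\nu_T\ge K^{-7}|x_{i+1}|$, then some $j\in[K]\setminus T$ satisfies
\begin{equation}\label{eq:corr}
|\langle a_j,r_T\rangle|\ge t\,\|r_T\|,\qquad t:=\sqrt{(2+\gamma)\ln N}.
\end{equation}
\end{lemma}

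\begin{proof}
Since $s=o(K)$, there are $e^{o(K)}$ admissible pairs. It is thus enough to prove the claims for one pair with failure probability $e^{-\Omega(K)}$. By Lemma~\ref{lem:amp}(ii) and Eq.~\eqref{eq:psi},
\begin{equation}\label{eq:m}
m_T\ge K\big(\delta^*+\epsilon-\bar F(U_{i+1})-o(1)\big)\ge K\big(f(U_{i+1})+\epsilon/3\big).
\end{equation}

\medskip
\textbf{Step I}. We prove Eq.~\eqref{eq:res}. Condition on the submatrix $A_T$, and choose orthonormal coordinates on the orthogonal complement of its range. Let $G$ be the matrix whose columns are the projections onto that complement of $g$ and of the $a_j$, $j\in[K]\setminus T$. It is a standard Gaussian matrix with $m_T$ rows. In these coordinates,
\[
r_T=\nu_T\,Gw,\qquad w=(\tau,\ x_{[K]\setminus T})/\nu_T,\qquad\|w\|=1 .
\]
The bounds on $\|r_T\|$ follow from concentration of $\chi_{m_T}$.

Next, $y-A_Tx_T$ has law $\calN(0,\nu_T^2I_M)$, and
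\[
\|\wh x^{\,T}-x\|\le\nu_T+\|y-A_Tx_T\|/s_{\min}(A_T),
\]
where the last term is absent if $T=\emptyset$. We use the standard bound \cite{DS}
\[
\Pr\big(s_{\min}(A_T)\le\sqrt M-\sqrt{|T|}-a\big)\le e^{-a^2/2}.
\]
By Eq.~\eqref{eq:m}, $\sqrt M-\sqrt{|T|}=\Omega(\sqrt K)$. Taking $a$ to be half of this difference completes the proof of Eq.~\eqref{eq:res}.

\medskip
\textbf{Step II}. Suppose $\nu_T\ge K^{-7}|x_{i+1}|$. We show that a fixed fraction of the remaining energy lies in entries large enough to be detected. Define
\[
\theta=\frac{(1+\gamma)\,t\,\nu_T}{\sqrt{m_T}},\qquad J=\{j\in[K]\setminus T:\ |x_j|>\theta\}.
\]
The ratio $\theta/|x_{i+1}|$ lies between $K^{-8}$ and $K$, so $u_\theta=U_{i+1}+o(1)$. Lemma~\ref{lem:amp}(iii) and Eq.~\eqref{eq:m} give
\[
\frac1{\nu_T^2}\sum_{j:\,|x_j|\le\theta}x_j^2\le(1+\gamma)^2\Big(1+\frac\gamma2\Big)\frac{f(U_{i+1})+o(1)}{f(U_{i+1})+\epsilon/3}\le1-2\gamma ,
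\]
provided that $\gamma$ is small in terms of $\epsilon$ and $\max f$. Also $\tau/\nu_T\le K^7/N=o(1)$. Let $w_J$ be $w$ with all coordinates outside $J$ set to zero. We conclude that $\|w_J\|^2\ge\gamma$.

\medskip
\textbf{Step III}. Write $w_J=\|w_J\|^2w+w'$, where $w'\perp w$ and $\|w'\|\le1$. The vectors $Gw$ and $Gw'$ are independent. Hence, for a standard normal variable $Z$,
\[
\sum_{j\in J}w_j\frac{\langle a_j,r_T\rangle}{\|r_T\|}=\frac{\langle Gw_J,Gw\rangle}{\|Gw\|}=\|w_J\|^2\|Gw\|+\|w'\|Z\ge\|w_J\|^2\Big(\|Gw\|-\frac{|Z|}\gamma\Big).
\]
With probability $1-e^{-\Omega(K)}$, the last factor is at least $\sqrt{m_T}/(1+\gamma)$. Each coordinate of $w$ in $J$ has magnitude greater than $\theta/\nu_T$, so $\|w_J\|_1\le\|w_J\|^2\nu_T/\theta$. Therefore
\[
\max_{j\in J}\frac{|\langle a_j,r_T\rangle|}{\|r_T\|}\ge\frac\theta{\nu_T}\cdot\frac{\sqrt{m_T}}{1+\gamma}=t .\qedhere
\]
\end{proof}

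\section{Proof of Theorem~\ref{thm:sharp}(b)}

\begin{proof}
We reveal all of the signal except the information in one narrow range of scales. Two things stay hidden: the positions of the entries in that range, and the digits of the larger entries in that range. They account for the two terms of $\psi$.

We may assume $\epsilon<\delta^*$. By continuity, we can fix $u\in[u_0,\beta)$ and $\eta\in(0,\beta-u)$ such that
\begin{equation}\label{eq:window}
\frac1\eta\int_u^{u+\eta}f(v)\,dv+\bar F(u+\eta)\ge\delta^*-\epsilon/2 .
\end{equation}
Put $\rho=N^u$ and $Q=\lfloor N^\eta\rfloor$.

\medskip
\textbf{Step I}. We split the support into three sets.
\begin{itemize}
\item $S_1$ contains the positions with $\rho\le|x_j|<Q\rho$.
\item $S_2$ contains the positions for which $|x_j|$ lies in a block $[lQ\rho,(l+1)Q\rho)\subseteq[1,N^\beta]$, with $l\ge1$ an integer.
\item $S_0$ contains the rest of the support.
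\end{itemize}
The blocks cover $[Q\rho,N^\beta-Q\rho]$. So, with high probability,
\begin{equation}\label{eq:sizes}
|S_1|=K\Big(\int_u^{u+\eta}f+o(1)\Big),\qquad|S_2|=K\big(\bar F(u+\eta)+o(1)\big).
\end{equation}

\medskip
\textbf{Step II}. We write $x=x^0+Dz$. For every $j\notin S_2$, draw $D_{jj}$ independently from the law of a nonzero entry conditioned to have magnitude in $[\rho,Q\rho)$. Generate the entries on $S_1$ by setting $x_j=D_{jj}$; this preserves the law of $x$. For $j\notin S_2$, let $z_j=1\{j\in S_1\}$ and $x^0_j=x_j1\{j\in S_0\}$.

For $j\in S_2$, write uniquely
\[
|x_j|=l_jQ\rho+z_j\rho+b_j,\qquad l_j\in\ZZ,\quad z_j\in\{0,\dots,Q-1\},\quad b_j\in[0,\rho).
\]
Set $D_{jj}=\operatorname{sign}(x_j)\rho$ and $x_j^0=\operatorname{sign}(x_j)(l_jQ\rho+b_j)$. Then $x=x^0+Dz$, $\min_j|D_{jj}|\ge\rho$, and $\|Dz\|\le r\rho$ with $r=Q\sqrt K$.

\medskip
\textbf{Step III}. Condition on $D$, $x^0$, $S_0$, $S_2$ and $|S_1|$, and assume Eq.~\eqref{eq:sizes}. The set $S_1$ is uniform among the subsets of its size of $[N]\setminus(S_0\cup S_2)$. The digits $z_j$, $j\in S_2$, are independent of one another and of $S_1$.

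The density of a magnitude at $a$ is $f(\log_Na)/(a\ln N)$. On each block it varies by a factor of at most $C_f=2\max f/\min f$. Thus each digit takes any given value with probability at most $C_f/Q$. It follows that $\max_w\Pr(z=w)\le e^{-H}$, where
\[
H=\ln\binom{N-K}{|S_1|}+|S_2|\ln\frac Q{C_f}\ \ge\ \big(\delta^*-\epsilon/2-o(1)\big)\,\eta K\ln N .
\]
Here we used $K=N^{o(1)}$ and Eqs.~\eqref{eq:window} and \eqref{eq:sizes}. In particular $H\ge K$, so the noise condition of Thm.~\ref{thm:lower} holds.

Finally, $\ln(r\sqrt{\ln N})=(\eta+o(1))\ln N$. Hence, for some fixed $\epsilon'>0$,
\[
M\le(\delta^*-\epsilon)K\le(1-\epsilon')\frac H{\ln(r\sqrt{\ln N})}.
\]
By Thm.~\ref{thm:lower}(a), the conditional probability that $\|\wh x-x\|\le\rho/3$ is $o(1)$, uniformly in the conditioning. Averaging, and using $\rho\ge N^{u_0}$, completes the proof.
\end{proof}

\end{document}
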